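\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\PD}{\mathbb{S}^p_{++}}
\newcommand{\sph}{\mathbb{U}^{p-1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Let}{\triangleq}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title{A Short Proof of Gibbs Posterior Consistency for the Location and Shape of an Elliptical Distribution}
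\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gibbs posterior that Chen and Xu (2026) construct from estimating equations for the location and shape of an elliptical distribution with unknown radial law. Their main theorem states that this posterior is strongly consistent, with exponentially small mass outside each neighborhood of the truth. Their proof identifies the population root, establishes uniform laws of large numbers on compact sets, and then treats distant locations and nearly singular shapes separately. We replace all of these steps by two deterministic inequalities, each valid on the entire parameter space. The main observation is that the Cauchy--Schwarz inequality bounds one diagonal entry of Tyler's rational function by a quartic polynomial, and that this polynomial still determines the shape. As a result, the residual is bounded from below at all parameters simultaneously in terms of finitely many sample averages, and the ordinary strong law of large numbers suffices. We recover the full theorem, with an exponential constant independent of the learning rate, under a weaker distributional assumption. The same bound gives posterior contraction at the rate $n^{-1/2}$.
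\end{abstract}

\section{Introduction}

Gibbs posteriors allow one to update beliefs about a parameter when no likelihood is available. They are usually built from an empirical loss \citep{zhang2006,bissiri2016}, and in that form their concentration is studied by \citet{martin2022} and \citet{syring2023}. They can also be built from moment conditions, as in the quasi-posteriors of \citet{chernozhukov2003}.

Elliptical distributions are a natural setting for such methods. An elliptical vector can be written as $\xi=\mu_0+r\Sigma_0^{1/2}u$, with $u$ uniform on the unit sphere, and the likelihood of $\theta_0=(\mu_0,\Sigma_0)$ is unavailable as long as the law of the radius $r$ is unknown. \citet{chen2026} therefore combine the spatial-sign equation for location and the equation of \citet{tyler1987} for shape into one empirical residual $\Phi_n(\theta)$, and reweight the prior by $\exp(-\eta n\|\Phi_n(\theta)\|)$. Their Theorem~2 shows that the resulting posterior is strongly consistent. This is the main statistical result behind their robust optimization model, and it is the subject of the present paper.

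The difficulty is to keep $\|\Phi_n(\theta)\|$ away from zero simultaneously for all $\theta$ outside a neighborhood of $\theta_0$. There are two obstacles. The first is \emph{discontinuity}: the residual is discontinuous in $\mu$ at every observation. The second is \emph{noncompactness}: the location may tend to infinity, and the shape may tend to a singular matrix. The proof of \citet{chen2026}, which is the only earlier proof we know, shows that the population equation has a unique root (their Propositions~2--4), proves two uniform laws of large numbers by covering arguments, and splits the parameter space into three regions, with a different argument for each. It uses nine auxiliary lemmas. Quoting a general uniform law would shorten the covering arguments, but identification and the behavior at the boundary would still have to be established.

Our approach is to bound the distance from $\theta$ to $\theta_0$ directly by the empirical residual. For the location, the closest earlier result is Corollary~2.5 of \citet{minsker2023}, which bounds the distance to the sample geometric median by the norm of the average spatial sign. Its constants involve the first three sample moments, which need not remain bounded here. We prove a variant that is centered at $\mu_0$ and involves only bounded averages. To pass from location to shape, we control the effect of a wrong center on the spatial signs through a first inverse moment, as \citet{durre2014} do for the spatial sign covariance matrix.

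For the shape, inspecting an extreme eigenvalue after whitening is a classical way to prove uniqueness \citep{maronna1976,tyler1987}, and \citet{chen2026} use it for the population equation. Finite-sample bounds for Tyler's estimator with known location are obtained through operator scaling by \citet{franks2020}, whose expansion condition involves the empirical fourth moments of the directions, and by \citet{lau2025}. Their dependence on the dimension is far better than ours. What we need, however, is a bound for every candidate $(\mu,\Sigma)$, however far it is from solving the equations. The step we add is to combine the top eigenvector of the whitened shape $A$ with the inequality
\begin{equation}\label{eq:cs}
    \frac{1}{v^\top A^{-1}v}\le v^\top Av,\qquad \|v\|=1,
\end{equation}
which is Cauchy--Schwarz applied to $1=\la A^{1/2}v,A^{-1/2}v\ra$. This removes the matrix inverse, so nearly singular shapes need no special treatment. It also leaves a polynomial in $v$, so no uniform law of large numbers is needed.

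The paper makes three contributions.
\begin{itemize}
    \item \textbf{A global error bound.} We show that, almost surely for large $n$, the residual at distance $d$ from $\theta_0$ is at least $\gamma d/(1+d)-\varepsilon_n$, where $\gamma>0$ is deterministic and $\varepsilon_n\to0$ does not depend on the parameter.
    \item \textbf{A short proof of consistency.} We deduce the theorem of Chen and Xu in full. The only limit theorems used are the strong law of large numbers and Fatou's lemma, together with Fubini's theorem. No result from the works discussed above is assumed.
    \item \textbf{A contraction rate.} As a by-product, we obtain the rate $n^{-1/2}$ under a mild prior mass condition. The concluding section of \citet{chen2026} asks for such a rate.
\end{itemize}

Section~\ref{sec:prel} fixes the model and the posterior. Section~\ref{sec:bounds} states the error bounds, Section~\ref{sec:post} states their consequences for the posterior, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

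\medskip
\noindent\textbf{Notation.}
We write $\PD$ for the symmetric positive definite $p\times p$ matrices, $\preceq$ for the semidefinite order, and $\sph$ for the unit sphere of $\R^p$. Vectors carry the Euclidean norm $\|\cdot\|$. Matrices and tensors carry the entrywise inner product $\la\cdot,\cdot\ra$ and its norm $\|\cdot\|_\F$, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. The tensor $x^{\otimes4}$ has entries $x_ix_jx_kx_l$. The spatial sign is $s(x)\Let x/\|x\|$, with $s(0)\Let0$. The symbol $\E_n$ denotes an average over the sample: $\E_n[g(\xi)]\Let n^{-1}\sum_{i=1}^n g(\xi_i)$.

\section{Preliminaries}\label{sec:prel}

This section sets out the objects that appear in the theorem.

\subsection{Elliptical Distribution}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ copies of
\begin{equation}\label{eq:model}
    \xi=\mu_0+r\Sigma_0^{1/2}u,
\end{equation}
where $\mu_0\in\R^p$, $\Sigma_0\in\PD$, $\tr(\Sigma_0)=p$, and $r\ge0$ is independent of $u\sim\mathrm{Unif}(\sph)$. The following assumption is in force throughout.

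\begin{assumption}\label{ass:main}
    $p\ge2$ and $\E[1/r]<\infty$.
\end{assumption}

\begin{remark}[Bounded densities]\label{rmk:density}
    \citet{chen2026} assume that $p\ge2$ and that $\xi$ has a bounded density. This implies Assumption~\ref{ass:main}: the vector $ru=\Sigma_0^{-1/2}(\xi-\mu_0)$ then has a bounded density, and $1/\|x\|$ is integrable over the unit ball of $\R^p$ and at most one outside it.
\end{remark}

Since $r>0$ almost surely, we discard the null event on which some $\xi_i$ equals $\mu_0$. Then $r$ and $u$ are the norm and the spatial sign of $\Sigma_0^{-1/2}(\xi-\mu_0)$, so $\E_n$ applies to functions of them. We will use the constants
\[
    \sigma\Let\lambda_{\min}(\Sigma_0)>0,\qquad
    \kappa\Let\E\big[\la a,u\ra^2\la a',u\ra^2\big]>0,
\]
where $a,a'$ are orthonormal. By rotational invariance, $\kappa$ is the same for every such pair. For the same reason, and because $\|u\|=1$, we have $\E[\la a,u\ra^2]=1/p$ for every unit vector $a$.

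\subsection{Estimating Equations and Gibbs Posterior}

The parameter $\theta=(\mu,\Sigma)$ ranges over $\Theta\Let\R^p\times\{\Sigma\in\PD:\tr(\Sigma)=p\}$, and its true value is $\theta_0\Let(\mu_0,\Sigma_0)$. Vector--matrix pairs are normed by $\|(\mu,\Sigma)\|\Let\|\mu\|+\|\Sigma\|_\F$. The estimating function $\varphi=(\varphi_1,\varphi_2)$ has components
\[
    \varphi_1(\mu,\xi)\Let\frac{\xi-\mu}{\|\xi-\mu\|},\qquad
    \varphi_2(\mu,\Sigma,\xi)\Let\frac{\Sigma}{p}-\frac{(\xi-\mu)(\xi-\mu)^\top}{(\xi-\mu)^\top\Sigma^{-1}(\xi-\mu)}.
\]
We read $0/0$ as zero when $\xi=\mu$; if $\xi$ and the prior have densities, this convention is immaterial. The last fraction has norm at most $\lambda_{\max}(\Sigma)\le p$, so $\varphi$ is bounded. Put
\[
    \Phi(\theta)\Let\E[\varphi(\theta,\xi)],\qquad
    \Phi_n(\theta)=\big(\Phi_{n,1}(\mu),\Phi_{n,2}(\theta)\big)\Let\E_n[\varphi(\theta,\xi)].
\]

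\begin{definition}[Gibbs posterior, \citealp{chen2026}]
    For a prior probability measure $\Pi$ on $\Theta$ and a learning rate $\eta>0$, the posterior mass of a Borel set $B\subseteq\Theta$ is
    \begin{equation}\label{eq:post}
        \Pi_n^\eta(B)\Let
        \frac{\int_B\exp(-\eta n\|\Phi_n(\theta)\|)\,\Pi(\diff\theta)}
             {\int_\Theta\exp(-\eta n\|\Phi_n(\theta)\|)\,\Pi(\diff\theta)}.
    \end{equation}
\end{definition}

\section{Error Bounds for the Estimating Equations}\label{sec:bounds}

We bound the errors in location and shape in turn, and then combine the two bounds. The first two propositions are deterministic: they hold for every $n$ and every sample that avoids $\mu_0$.

\subsection{Error Bound for the Location Parameter}

Moving the center from $\mu_0$ to $\mu$ turns the spatial signs away from the direction $\mu-\mu_0$. To measure this effect, let $y\Let\xi-\mu_0$ and
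\[
    H_n\Let\E_n\left[\frac{I-s(y)s(y)^\top}{2(1+\|y\|)}\right].
\]

\begin{proposition}\label{prop:loc}
    For every $\mu\in\R^p$,
    \[
        \lambda_{\min}(H_n)\,\frac{\|\mu-\mu_0\|}{1+\|\mu-\mu_0\|}
        \le\|\Phi_{n,1}(\mu)\|+\|\Phi_{n,1}(\mu_0)\|.
    \]
\end{proposition}

\subsection{Error Bound for the Shape Matrix}

After \eqref{eq:cs} is applied, the shape equation involves the whitened directions only through their fourth moments. The relevant sampling error is therefore
\[
    \tau_n\Let\big\|\E_n[u^{\otimes4}]-\E[u^{\otimes4}]\big\|_\F.
\]

\begin{proposition}\label{prop:shape}
    For every $\theta=(\mu,\Sigma)\in\Theta$,
    \[
        \frac{\kappa\sigma}{p}\,\|\Sigma-\Sigma_0\|_\F
        \le\|\Phi_{n,2}(\theta)\|_\F+p\tau_n+\frac{8p}{\sqrt\sigma}\,\E_n[1/r]\,\|\mu-\mu_0\|.
    \]
\end{proposition}

The constants involve the smallest eigenvalue of the true shape $\Sigma_0$, but not that of the candidate $\Sigma$.

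\subsection{Error Bound for $(\mu,\Sigma)$}

Besides the residual at $\theta$, the two bounds depend on the sample only through $H_n$, $\Phi_{n,1}(\mu_0)$, $\tau_n$ and $\E_n[1/r]$. None of these involves $\theta$. The ordinary strong law thus gives a conclusion that is uniform over $\Theta$.

\begin{proposition}\label{prop:joint}
    Let $\varepsilon_n\Let\|\Phi_{n,1}(\mu_0)\|+\tau_n$. There is a constant $\gamma>0$, depending only on the law of $\xi$, such that almost surely $\varepsilon_n\to0$ and, for all sufficiently large $n$,
    \begin{equation}\label{eq:joint}
        \|\Phi_n(\theta)\|\ge\gamma\,\frac{\|\theta-\theta_0\|}{1+\|\theta-\theta_0\|}-\varepsilon_n
        \qquad\text{for all }\theta\in\Theta.
    \end{equation}
\end{proposition}

\begin{remark}[Identification]
    Fixing $\theta$ and letting $n\to\infty$ in \eqref{eq:joint} shows that $\Phi(\theta)\ne0$ whenever $\theta\ne\theta_0$. Uniqueness of the population root is thus a consequence of our argument, and does not have to be proved first.
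\end{remark}

\section{Consistency of the Posterior Distribution}\label{sec:post}

\subsection{Strong Consistency}

We can now state the main theorem. By Remark~\ref{rmk:density}, it contains Theorem~2 of \citet{chen2026}.

\begin{theorem}\label{thm:main}
    Let $\xi$ satisfy \eqref{eq:model} and Assumption~\ref{ass:main}, and suppose that $\Pi(\{\theta:\|\Phi(\theta)\|\le t\})>0$ for every $t>0$. For each $\delta>0$ there is a constant $c>0$, depending only on $\delta$ and the law of $\xi$, such that almost surely, for every $\eta>0$,
    \[
        \Pi_n^\eta\big(\{\theta:\|\theta-\theta_0\|\ge\delta\}\big)\le\exp(-c\eta n)
        \qquad\text{for all sufficiently large }n.
    \]
    In particular, $\Pi_n^\eta(\{\theta:\|\theta-\theta_0\|\le\delta\})\to1$ almost surely for all $\delta,\eta>0$.
\end{theorem}

The passage from Proposition~\ref{prop:joint} to Theorem~\ref{thm:main} is the usual comparison of the numerator and denominator of \eqref{eq:post}, as in Theorem~1 of \citet{martin2022} and Theorem~1 of \citet{chen2026}. We write it out for completeness and claim no novelty for it.

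\subsection{Contraction Rate}

The lower bound \eqref{eq:joint} grows linearly near $\theta_0$, and $\varepsilon_n$ is of order $n^{-1/2}$ in probability. We may therefore let the neighborhood shrink with $n$. The next result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rate}
    Let $\xi$ satisfy \eqref{eq:model} and Assumption~\ref{ass:main}, and suppose that $\Pi(\{\theta:\|\theta-\theta_0\|\le t\})\ge e^{-K/t}$ for some $K>0$ and all sufficiently small $t>0$. Then, for every $\eta>0$ and every sequence $M_n\to\infty$,
    \[
        \Pi_n^\eta\big(\{\theta:\|\theta-\theta_0\|\ge M_n/\sqrt n\}\big)\to0\qquad\text{in probability}.
    \]
\end{theorem}

The prior condition holds whenever $\Pi$ has a density on $\Theta$ that is bounded away from zero near $\theta_0$, since small balls then have polynomial mass.

\section{Concluding Remarks}\label{sec:concl}

We have derived the consistency theorem of \citet{chen2026} from two elementary inequalities, with no covering argument and no partition of the parameter space. The same inequalities give contraction at the usual parametric rate.

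Two questions are not addressed here. First, we have not optimized the dependence of $\gamma$ on $p$ and $\Sigma_0$, and it would be interesting to know whether the posterior can match the dimension dependence that \citet{lau2025} obtain for Tyler's estimator. Second, a contraction rate does not ensure that credible sets have correct coverage, so the calibration of $\eta$ requires a separate analysis.

\begin{thebibliography}{99}

\bibitem[Bissiri et~al.(2016)]{bissiri2016}
P.~G. Bissiri, C.~C. Holmes, and S.~G. Walker.
A general framework for updating belief distributions.
\emph{Journal of the Royal Statistical Society, Series B}, 78(5):1103--1130, 2016.

\bibitem[Chen and Xu(2026)]{chen2026}
R.~Chen and H.~Xu.
A composite Bayesian risk--distributionally robust optimization model for stochastic programming with elliptical distribution ambiguity.
arXiv:2610.16883, 2026.

\bibitem[Chernozhukov and Hong(2003)]{chernozhukov2003}
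V.~Chernozhukov and H.~Hong.
An MCMC approach to classical estimation.
\emph{Journal of Econometrics}, 115(2):293--346, 2003.

\bibitem[D\"urre et~al.(2014)]{durre2014}
A.~D\"urre, D.~Vogel, and D.~E. Tyler.
The spatial sign covariance matrix with unknown location.
\emph{Journal of Multivariate Analysis}, 130:107--117, 2014.

\bibitem[Franks and Moitra(2020)]{franks2020}
C.~Franks and A.~Moitra.
Rigorous guarantees for Tyler's M-estimator via quantum expansion.
arXiv:2002.00071, 2020.

\bibitem[Lau and Ramachandran(2025)]{lau2025}
L.~C. Lau and A.~Ramachandran.
Optimal bounds for Tyler's M-estimator for elliptical distributions.
arXiv:2510.13751, 2025.

\bibitem[Maronna(1976)]{maronna1976}
R.~A. Maronna.
Robust M-estimators of multivariate location and scatter.
\emph{The Annals of Statistics}, 4(1):51--67, 1976.

\bibitem[Martin and Syring(2022)]{martin2022}
R.~Martin and N.~Syring.
Direct Gibbs posterior inference on risk minimizers: Construction, concentration, and calibration.
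In \emph{Handbook of Statistics}, volume~47, pages 1--41. Elsevier, 2022.

\bibitem[Massera and Sch\"affer(1958)]{massera1958}
J.~L. Massera and J.~J. Sch\"affer.
Linear differential equations and functional analysis, I.
\emph{Annals of Mathematics}, 67(3):517--573, 1958.

\bibitem[Minsker and Strawn(2023)]{minsker2023}
S.~Minsker and N.~Strawn.
The geometric median and applications to robust mean estimation.
arXiv:2307.03111, 2023.

\bibitem[Syring and Martin(2023)]{syring2023}
N.~Syring and R.~Martin.
Gibbs posterior concentration rates under sub-exponential type losses.
\emph{Bernoulli}, 29(2):1080--1108, 2023.

\bibitem[Tyler(1987)]{tyler1987}
D.~E. Tyler.
A distribution-free M-estimator of multivariate scatter.
\emph{The Annals of Statistics}, 15(1):234--251, 1987.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
Information-theoretic upper and lower bounds for statistical estimation.
\emph{IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.

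\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Lemmas and Proofs}\label{sec:proofs}

Throughout the proofs, $y=\xi-\mu_0$ and $h\Let\mu-\mu_0$.

\subsection{A Lemma on Spatial Signs}

The first inequality below is classical \citep{massera1958}.

\begin{lemma}\label{lem:sign}
    For $x,z\in\R^p$ with $x\ne0$,
    \[
        \|s(x)-s(z)\|\le\frac{2\|x-z\|}{\|x\|},\qquad
        \big\|s(x)^{\otimes4}-s(z)^{\otimes4}\big\|_\F\le\frac{8\|x-z\|}{\|x\|}.
    \]
\end{lemma}

\begin{proof}
    The identity $\|x\|\,(s(x)-s(z))=(x-z)+(\|z\|-\|x\|)\,s(z)$ gives the first bound. For the second, replace the four tensor factors one at a time.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}

\begin{proof}
    Put $z\Let y-h=\xi-\mu$ and $w\Let s(y)$. Since $\la w,y\ra=\|y\|\ge\la s(z),y\ra$,
    \[
        \la s(y)-s(z),h\ra=\la w-s(z),y-z\ra\ge\|z\|-\la w,z\ra\ge0.
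    \]
    Also, $2(1+\|y\|)(1+\|h\|)\ge2\|z\|\ge\|z\|+\la w,z\ra\ge0$. Multiplying the two inequalities gives
    \[
        2(1+\|y\|)(1+\|h\|)\,\la s(y)-s(z),h\ra\ge\|z\|^2-\la w,z\ra^2=h^\top(I-ww^\top)h,
    \]
    where the equality holds because $(I-ww^\top)y=0$. Divide by $2(1+\|y\|)$ and average over the sample:
    \[
        (1+\|h\|)\,\la\Phi_{n,1}(\mu_0)-\Phi_{n,1}(\mu),h\ra\ge h^\top H_nh\ge\lambda_{\min}(H_n)\|h\|^2.
    \]
    The claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shape}}

\begin{proof}
    Let $A\Let\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$ and corresponding orthonormal eigenvectors $a_1,\ldots,a_p$. Taking traces in $\lambda_p\Sigma_0\preceq\Sigma\preceq\lambda_1\Sigma_0$ gives $\lambda_p\le1\le\lambda_1$. Since $\Sigma-\Sigma_0=\Sigma_0^{1/2}(A-I)\Sigma_0^{1/2}$, it follows that
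    \begin{equation}\label{eq:spread}
        \|\Sigma-\Sigma_0\|_\F\le\|\Sigma_0^{1/2}\|_\F^2\,\|A-I\|_{\mathrm{op}}\le p(\lambda_1-\lambda_p).
    \end{equation}
    To bound $\lambda_1-\lambda_p$, consider the quartic form
    \[
        q(x)\Let\la a_1,x\ra^2\,x^\top Ax=\la a_1\otimes a_1\otimes A,\;x^{\otimes4}\ra.
    \]
    As $\E[\la a_1,u\ra^2]=1/p$ and $\sum_j\la a_j,u\ra^2=1$, we have
    \begin{equation}\label{eq:pop}
        \frac{\lambda_1}{p}-\E[q(u)]
        =\sum_{j=1}^p(\lambda_1-\lambda_j)\,\E\big[\la a_1,u\ra^2\la a_j,u\ra^2\big]
        \ge\kappa(\lambda_1-\lambda_p).
    \end{equation}
    Now put $v\Let s(\Sigma_0^{-1/2}(\xi-\mu))$ and $b\Let\Sigma_0^{-1/2}a_1$. By \eqref{eq:cs} and $\|b\|^2\le1/\sigma$,
    \begin{equation}\label{eq:emp}
        \frac{\lambda_1}{p}-\E_n[q(v)]
        \le\frac{\lambda_1}{p}-\E_n\left[\frac{\la a_1,v\ra^2}{v^\top A^{-1}v}\right]
        =b^\top\Phi_{n,2}(\theta)\,b
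        \le\frac{\|\Phi_{n,2}(\theta)\|_\F}{\sigma}.
    \end{equation}
    (An observation with $v=0$ contributes zero to both averages.) Finally, $\|A\|_\F\le\tr(A)\le p/\sigma$, while $u=s(ru)$ and $v=s(ru-\Sigma_0^{-1/2}h)$. Lemma~\ref{lem:sign} therefore yields
    \begin{equation}\label{eq:transfer}
        \E_n[q(v)]-\E[q(u)]
        \le\|A\|_\F\,\big\|\E_n[v^{\otimes4}]-\E[u^{\otimes4}]\big\|_\F
        \le\frac{p}{\sigma}\left(\tau_n+\frac{8\|h\|}{\sqrt\sigma}\,\E_n[1/r]\right).
    \end{equation}
    The left sides of \eqref{eq:emp} and \eqref{eq:transfer} add up to the left side of \eqref{eq:pop}, which is at least $\kappa\|\Sigma-\Sigma_0\|_\F/p$ by \eqref{eq:spread}. Multiplying by $\sigma$ gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint}}

\begin{proof}
    By symmetry, $\E[s(y)]=0$. The matrix $H\Let\E[H_1]$ is positive definite: for fixed $x\ne0$, the quantity $\|x\|^2-\la x,s(y)\ra^2$ is positive unless $u$ is parallel to $\Sigma_0^{-1/2}x$, and this has probability zero because $p\ge2$. By the strong law of large numbers, almost surely $\varepsilon_n\to0$ and, for all large $n$,
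    \[
        \lambda_{\min}(H_n)\ge\beta\Let\tfrac12\lambda_{\min}(H)>0,\qquad \E_n[1/r]\le2\E[1/r].
    \]
    For such $n$ and any $\theta\in\Theta$, Proposition~\ref{prop:shape} gives
    \[
        d\Let\|\theta-\theta_0\|\le C\big(\|h\|+\|\Phi_{n,2}(\theta)\|_\F+\tau_n\big),
    \]
    where $C>0$ depends only on $p$, $\sigma$ and $\E[1/r]$. Divide by $1+d\ge1+\|h\|$ and apply Proposition~\ref{prop:loc}:
    \[
        \frac{d}{1+d}
        \le C\left(\frac{\|h\|}{1+\|h\|}+\|\Phi_{n,2}(\theta)\|_\F+\tau_n\right)
        \le C(1+1/\beta)\big(\|\Phi_n(\theta)\|+\varepsilon_n\big).
    \]
    This is \eqref{eq:joint} with $1/\gamma=C(1+1/\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
    Define $c$ by $4c=\gamma\delta/(1+\delta)$, and let $m_n\Let\Pi(\{\theta:\|\Phi_n(\theta)\|<2c\})$. Since $\varphi$ is bounded and jointly measurable, the strong law and Fubini's theorem show that, almost surely, $\Phi_n(\theta)\to\Phi(\theta)$ for $\Pi$-almost every $\theta$. On this event, Fatou's lemma gives
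    \[
        \liminf_{n\to\infty}m_n\ge\Pi(\{\theta:\|\Phi(\theta)\|\le c\})>0.
    \]
    Intersect this event with that of Proposition~\ref{prop:joint}; neither depends on $\eta$. The denominator of \eqref{eq:post} is at least $m_ne^{-2c\eta n}$. For large $n$, \eqref{eq:joint} gives $\|\Phi_n(\theta)\|\ge4c-\varepsilon_n$ whenever $\|\theta-\theta_0\|\ge\delta$. Hence
    \[
        \Pi_n^\eta\big(\{\theta:\|\theta-\theta_0\|\ge\delta\}\big)
        \le\frac{e^{-(4c-\varepsilon_n)\eta n}}{m_ne^{-2c\eta n}}
        =e^{-c\eta n}\cdot\frac{e^{-(c-\varepsilon_n)\eta n}}{m_n}.
    \]
    For every $\eta>0$ the last factor tends to zero, and so is eventually at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
    Replacing $M_n$ by $\min\{M_n,\sqrt n\}$, we may assume $M_n\le\sqrt n$. The value $\varphi(\theta,\xi)$ is a function of the pair $(\Sigma,s(\xi-\mu))$. This function is locally Lipschitz on $\PD\times(\sph\cup\{0\})$, and hence Lipschitz when $\Sigma$ is restricted to a compact neighborhood of $\Sigma_0$. By Lemma~\ref{lem:sign} and $\|y\|\ge\sqrt\sigma\,r$, there is thus a constant $L$ such that, for all large $n$,
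    \[
        \sup_{\|\theta-\theta_0\|\le1/\sqrt n}\|\Phi_n(\theta)\|
        \le\zeta_n\Let\|\Phi_n(\theta_0)\|+\frac{L(1+\E_n[1/r])}{\sqrt n}.
    \]
    The denominator of \eqref{eq:post} is then at least $\exp(-\eta n\zeta_n-K\sqrt n)$. With probability tending to one, \eqref{eq:joint} holds, and in that case
    \[
        \Pi_n^\eta\big(\{\theta:\|\theta-\theta_0\|\ge M_n/\sqrt n\}\big)
        \le\exp\left(-\sqrt n\left[\frac{\eta\gamma M_n}{2}-\eta\sqrt n\,(\varepsilon_n+\zeta_n)-K\right]\right).
    \]
    Both $\varphi(\theta_0,\xi)=\big(s(y),\,\Sigma_0^{1/2}(I/p-uu^\top)\Sigma_0^{1/2}\big)$ and $u^{\otimes4}-\E[u^{\otimes4}]$ are bounded and centered, so their sample averages have mean square $O(1/n)$. Together with $\E[1/r]<\infty$, this shows that $\sqrt n\,(\varepsilon_n+\zeta_n)$ has bounded expectation. The bracket therefore tends to infinity in probability, which proves the theorem.
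\end{proof}

\end{document}
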